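# THE CURSE OF DIMENSIONALITY IN THE SHADOWING OF STOCHASTIC APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation process is asymptotic to a single solution of its averaged ordinary differential equation (ODE) if its gain decreases fast enough compared with the expansion rate of the ODE. In Benaim's criterion the two rates are compared through a factor equal to $2$ for independent inputs and to $2(m+1)$ for mixing inputs, where $m$ is the dimension of the parameter. We find the best factor for every $m\ge4$. a) It is $2$ for $\phi$ mixing inputs and for inputs that are strongly mixing in Rosenblatt's sense. b) It is $\max(2,m/(2\beta s))$ for inputs that are $\alpha$ mixing at rate $n^{-\beta}$ in Benaim's weaker sense, where $s$ is the order of smoothness of the algorithm. The lower bounds come from a smooth chaotic flow which steers the algorithm, infinitely often, to places where a stationary input conceals a bias.

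**Key words.** stochastic approximations, shadowing, expansion rate, mixing processes

**AMS subject classifications.** 62L20, 37C50, 60G10

**Introduction.** Consider the algorithm

$$w_{n+1}-w_n=\gamma_nH(w_n,\xi_n),\qquad w_n\in\mathbf R^m, \tag{1}$$

with stationary inputs $\xi_n\in\mathbf R^d$ and positive nonincreasing gains such that $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Its averaged ODE is

$$\frac{dw}{dt}=\overline H(w),\qquad \overline H(w)=E(H(w,\xi_0)). \tag{2}$$

Building on Hirsch (1993), Benaim (1996, §5) showed that (1) is almost surely asymptotic to one solution of (2) under a condition of the form

$$l_\tau(\gamma)<\kappa\,\min(0,l_{exp}(\overline H)). \tag{3}$$

Here $l_\tau(\gamma)$ is the rate of decay of the gain and $l_{exp}(\overline H)$ is the strongest rate of contraction of the flow. For independent inputs he obtains $\kappa=2$. For mixing inputs he obtains $\kappa=2(m+1)$, and he calls this a curse of dimensionality. Indeed, for gains $\epsilon/n$ it forces $\epsilon$ to be of order $1/m$. This suggests a question:

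> *Does the dimension come from the method of proof, or can mixing inputs really destroy shadowing more easily in high dimension?*

The answer depends on a detail in the definition of mixing. Benaim compares the past with one future input, whereas Rosenblatt's definition compares it with the whole future. With Rosenblatt's coefficients, and also with Benaim's $\phi$ coefficients, there is no curse and $\kappa=2$ suffices. With Benaim's $\alpha$ coefficients the curse is real. If they decrease like $n^{-\beta}$ and $H$ is Lipschitz, the best factor is $\max(2,m/(2\beta))$.

This value arises as follows. Such an input can hide a persistent bias in one of $N$ cells at a cost $N^{-1/2}$ in its mixing coefficient. A Lipschitz field can carry a bias $\delta$ in each of $\delta^{-m}$ cells. So a bias of size $n^{-2\beta/m}$ can last for $n$ steps.

A bias located somewhere in space does not by itself prevent shadowing. One trajectory must meet it at infinitely many scales, each time after a contraction at the maximal rate, and this contraction must later be undone. The possible positions of the trajectory must also fill all $m$ dimensions, including the contracted direction and the direction of motion. Our main construction is a flow with these properties. It stores words in its coordinates, like the flows of Moore (1991). That contraction followed by expansion obstructs shadowing was observed by Dawson et al. (1994).

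Shadowing of algorithms was developed further by Benaim and Hirsch (1996) and Benaim (1999), and the expansion rate was identified by Schreiber (1997). Markov inputs can be treated through the Poisson equation (Métivier and Priouret (1987), Borkar et al. (2021)). Laruelle and Pagès (2012) prove convergence to an equilibrium for strongly mixing inputs. For polynomial mixing rates, the uniform estimates of Andrews and Pollard (1994), Hansen (1996), and Mohr (2017) require an exponent that grows with the dimension. We know of no earlier improvement of the factor $2(m+1)$ under Benaim's hypotheses, and of no lower bound that grows with $m$.

The results are stated in §1 and applied in §2. The upper bound is proved in §3. The flow is built in §4, and the lower bounds are proved in §5. A maximal inequality is proved in the appendix (§6).

## 1. The optimal factor.

**Notation and definitions.** Let $\Phi$ be the flow of $\overline H$, and let $\tau_n=\gamma_0+\dots+\gamma_{n-1}$. For a nonnegative sequence $\{a_n\}$ put

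$$l_\tau(a)=\limsup_{n\to\infty}\frac{\log a_n}{\tau_n}.$$

We call $\{w_n\}$ *shadowed* if $|w_n-\Phi_{\tau_n}(w')|\to0$ for some $w'\in\mathbf R^m$.

We say that $\infty$ is a *source* if some bounded open set $U$ satisfies $\Phi_T(\operatorname{clos}U)\subset U$ for some $T>0$, and every forward trajectory approaches $\operatorname{clos}U$. The closure $\mathcal L$ of the set of alpha and omega limit points is then compact. The *log-expansion rate* is

$$l_{exp}(\overline H)=\lim_{t\to\infty}\frac1t\min_{w\in\mathcal L}\log\|D\Phi_t(w)^{-1}\|^{-1}.$$

We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm and $|\cdot|_p$ for the $\ell^p$ norm of a vector.

**Mixing inputs.** For two $\sigma$ fields put

$$\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \phi(\mathcal A,\mathcal B)=\sup|P(B\mid A)-P(B)|,$$

where $A\in\mathcal A$, $P(A)>0$, and $B\in\mathcal B$. Let $\mathcal F_a^b=\sigma(\xi_i:a\le i\le b)$ and

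$$\phi_n=\sup_k\phi(\mathcal F_0^k,\mathcal F_{k+n}^{k+n}),\qquad \alpha_n=\sup_k\alpha(\mathcal F_0^k,\mathcal F_{k+n}^{k+n}),\qquad \bar\alpha_n=\sup_k\alpha(\mathcal F_0^k,\mathcal F_{k+n}^{\infty}).$$

The first two are the coefficients of Benaim (1996). The third is Rosenblatt's.

Our assumptions involve an integer $s\ge1$ and an exponent $r\in[2,\infty]$.

- A1) $\{\xi_n\}$ is stationary.
- A2) There is a measurable function $\Gamma\ge1$ with $\|\Gamma(\xi_0)\|_r<\infty$ such that $|H(0,\xi)|\le\Gamma(\xi)$, the map $H(\cdot,\xi)$ is $C^{s-1}$, and its partial derivatives of orders $0,\dots,s-1$ are $\Gamma(\xi)$-Lipschitz.
- A3) $\overline H$ is $C^1$ and $\infty$ is a source.
- A4) One of the following holds:
  - ($\phi$) $\phi_n=O(n^{-\beta})$ with $\beta>r/(2r-2)$;
  - ($\bar\alpha$) $r>2$ and $\bar\alpha_n=O(n^{-\beta})$ with $\beta>r/(r-2)$;
  - ($\alpha$) $r>2$ and $\alpha_n=O(n^{-\beta})$ with $\beta>r/(r-2)$.

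For $r=\infty$ the bounds on $\beta$ are $1/2$, $1$, and $1$. With $s=1$, cases ($\phi$) and ($\alpha$) are the setting of Benaim (1996, Prop. 5.6).

**THEOREM 1.1.** *Assume* A1–A4. *Let*

$$\kappa_*=2\ \text{ in cases }(\phi)\text{ and }(\bar\alpha),\qquad \kappa_*=\max\Big(2,\frac m{2\beta s}\Big)\ \text{ in case }(\alpha).$$

*Suppose that* (3) *holds with $\kappa=\kappa_*$. Then, with probability one, every bounded solution of* (1) *is shadowed by a point $w'$ such that*

$$l_\tau(|w_n-\Phi_{\tau_n}(w')|)\le l_\tau(\gamma)/\kappa_*.$$

**THEOREM 1.2.** *Let $m\ge4$, $s\ge1$, $\beta>1$, and $\kappa>1$.*

(a) *Suppose $\kappa<m/(2\beta s)$. There is an algorithm satisfying* A1–A3 *with $r=\infty$, and satisfying* (3), *whose inputs are ergodic with $\alpha_n=O(n^{-\beta})$, and which is almost surely not shadowed.*

(b) *Suppose $\kappa<2$. There is an algorithm satisfying* A1–A3 *with $r=\infty$, and satisfying* (3), *whose inputs are independent, and which with positive probability is not shadowed.*

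*In both examples $w_0$ is deterministic, $\{w_n\}$ stays in a fixed compact set, $\overline H$ is $C^\infty$, and $\gamma_n$ is of exact order $1/n$.*

Thus for $m\ge4$ the number $\kappa_*$ cannot be lowered in any of the three cases.

**REMARK 1.3.** The gains in Theorem 1.2 are constant on long blocks. We do not claim optimality for the particular gains $\epsilon/n$, and we do not treat equality in (3). For $m\le4$, Theorem 1.1 gives $\kappa_*=2$ in all cases.

## 2. Applications.

**Gains of order $1/n$.** If $\gamma_n=\epsilon/(n+n_0)$, then $l_\tau(\gamma)=-1/\epsilon$, and Theorem 1.1 reads as follows.

**COROLLARY 2.1.** *Assume* A1–A4 *and $\epsilon\,l_{exp}(\overline H)>-1/\kappa_*$. Almost surely, every bounded solution satisfies*

$$|w_n-\Phi_{\tau_n}(w')|\le n^{-1/\kappa_*+o(1)}$$

*for some $w'$. In particular, it converges if every solution of* (2) *converges.*

**Smooth learning rules.** Backpropagation with smooth units and bounded data has derivatives of all orders. This removes the curse, whatever the number of weights.

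**COROLLARY 2.2.** *Let the inputs be stationary and bounded, with $\alpha_n=O(n^{-\beta})$ for some $\beta>1$. Let $H$ be $C^\infty$ in $(w,\xi)$, and let $\overline H$ have a complete flow with $\infty$ as a source. If* (3) *holds with $\kappa=2$, then almost surely every bounded solution is shadowed.*

*Proof.* Multiply $H$ by a smooth compactly supported function of $w$ equal to $1$ on a given ball. The product satisfies A2 with $r=\infty$ and any $s$, and we take $s\ge m/(4\beta)$. Estimate (5) below, whose proof does not use A3, then holds with $\kappa_*=2$ for all solutions that stay in the ball. Apply Theorem 3.1, and let the radius run through the integers. □

**REMARK 2.3.** In Theorem 1.2(a) take $\kappa>2$, and replace the inputs by independent ones with the same marginal law. The function $H$, the ODE, and the gains are unchanged, but by Theorem 1.1 the algorithm is now almost surely shadowed.

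## 3. Proof of Theorem 1.1.

We use Theorem 5.2 of Benaim (1996) in the special case of nonrandom sequences.

**THEOREM 3.1** (Benaim (1996)). *Let $\overline H$ be $C^1$, with a complete flow and with $\infty$ as a source. Let $\{w_n\}$ be a bounded solution of $w_{n+1}-w_n=\gamma_n(\overline H(w_n)+u_n)$, and put*

$$a_n^T=\max_{\{k:\,0\le\tau_k-\tau_n\le T\}}\Big|\sum_{i=n}^{k-1}\gamma_iu_i\Big|.$$

*Suppose that $\ell<\min(0,l_{exp}(\overline H))$, that $l_\tau(\gamma)\le\ell$, and that $l_\tau(a^T)\le\ell$ for all $T>0$. Then $l_\tau(|w_n-\Phi_{\tau_n}(w')|)\le\ell$ for some $w'$.*

The next proposition is proved in §6.

**PROPOSITION 3.2.** *Assume* A4. *Let $a>0$ in cases $(\phi)$ and $(\bar\alpha)$, and let $a>1/(4\beta)$ in case $(\alpha)$. There is a constant $C$ with the following property. If $X_i\in\mathbf R^N$ are centered, $X_i$ is a function of $\xi_i$, and $\||X_i|_\infty\|_r\le1$, then for all $t$ and $n$,*

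$$\Big\|\max_{k\le n}\Big|\sum_{i=t}^{t+k-1}X_i\Big|_\infty\Big\|_2\le C\sqrt n\,N^a.$$

Fix $T$. In this section $k$ ranges over the *window* $0\le\tau_k-\tau_n\le T$. The gains in the window satisfy $\gamma_{n+i}\le\min(\gamma_n,T/(i+1))$. Cut the window at $i=2^l\lceil1/\gamma_n\rceil$, $l\ge0$, and apply the proposition to each piece. The resulting bounds form a geometric series. Together with the triangle inequality this gives

$$\Big\|\max_k\Big|\sum_{i=n}^{k-1}\gamma_iX_i\Big|_\infty\Big\|_2\le C\min(1,\sqrt{\gamma_n}\,N^a). \tag{4}$$

Let $Q$ be a closed cube. For $x\in Q$ define the Euler polygon $\bar w_n(x)=x$, $\bar w_{i+1}=\bar w_i+\gamma_i\overline H(\bar w_i)$. Put

$$g_i(x)=H(\bar w_i(x),\xi_i)-\overline H(\bar w_i(x)),\qquad R_n=\sup_{x\in Q}\max_k\Big|\sum_{i=n}^{k-1}\gamma_ig_i(x)\Big|.$$

**LEMMA 3.3.** *If $0<\theta<1/\kappa_*$, then $\|R_n\|_2=O(\gamma_n^\theta)$.*

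*Proof.* The derivatives of $\overline H$ of orders $1,\dots,s$ are essentially bounded. By the chain rule and Gronwall's inequality, applied inductively on the order, the maps $\bar w_i$ are bounded in $C^{s-1,1}(Q)$, uniformly over all windows. So $g_i$ is centered and has norm at most $C\Gamma(\xi_i)$ in that space.

Divide $Q$ into $2^{jm}$ equal cubes. On each of them let $\Pi_jg$ be the polynomial of degree less than $s$ in each variable which interpolates $g$ on a regular interior grid of $s^m$ nodes. Put $\Pi_{-1}=0$. Taylor's formula gives

$$|g_i-\Pi_jg_i|\le C2^{-js}\Gamma(\xi_i).$$

The function $(\Pi_j-\Pi_{j-1})g$ is a polynomial of the same type on each small cube. Its supremum is therefore at most a constant times its largest value at the $O(2^{jm})$ nodes. These values are linear in $g$, so (4) applies to them. Since $\min(1,b)\le b^{2\theta}$, we get

$$\|R_n\|_2\le C\sum_{j\ge0}2^{-js}\min(1,\sqrt{\gamma_n}\,2^{jma})\le C\gamma_n^\theta\sum_{j\ge0}2^{-j(s-2\theta ma)}.$$

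As $\theta<1/\kappa_*$, there is an admissible $a$ with $2\theta ma<s$. □

Now let $\{w_n\}$ be any solution contained in $Q$. Put $u_i=H(w_i,\xi_i)-\overline H(w_i)$ and $e_k=|w_k-\bar w_k(w_n)|$. Subtracting the two recursions gives

$$e_k\le R_n+\sum_{i=n}^{k-1}\gamma_i\Gamma(\xi_i)e_i.$$

Hence $\max_ke_k\le R_n\exp(Z_n)$, where $Z_n=\max_k\sum_{i=n}^{k-1}\gamma_i\Gamma(\xi_i)$. Moreover,

$$\sum_{i=n}^{k-1}\gamma_iu_i=w_k-\bar w_k-\sum_{i=n}^{k-1}\gamma_i(\overline H(w_i)-\overline H(\bar w_i)).$$

With $K=E(\Gamma(\xi_0))$ we obtain $a_n^T\le(1+KT)R_n\exp(Z_n)$. This bound does not depend on the solution.

Let $l_\tau(\gamma)<l<0$, and let $n(j)$ be the first index with $\tau_n\ge j$. By Lemma 3.3, by (4) with $N=1$, and by Chebyshev's inequality,

$$P(R_{n(j)}>je^{\theta lj})=O(j^{-2}),\qquad P(Z_{n(j)}>KT+1)=O(e^{lj}).$$

Almost surely only finitely many of these events occur. The window of length $T-1$ starting at $n$ lies in the window of length $T$ starting at $n(\lfloor\tau_n\rfloor)$. Therefore $l_\tau(a^{T-1})\le\theta l$.

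Taking countably many $Q,T,\theta,l$, we find that almost surely every bounded solution satisfies

$$l_\tau(a^T)\le l_\tau(\gamma)/\kappa_*\qquad\text{for all }T>0. \tag{5}$$

The flow is complete because $\overline H$ is Lipschitz. Theorem 3.1, with $\ell=l_\tau(\gamma)/\kappa_*$, finishes the proof. □

## 4. A flow that writes and erases.

Fix $m\ge4$, $s\ge1$, $\kappa>1$, and an integer $M\ge2$. Put

$$D=m-2,\qquad\lambda=\frac1{100M},\qquad\mu=\frac1{100M^D},\qquad I=[-1,1].$$

We write $w=(x,z)$ and $z=(u,v)$, with $x,u\in\mathbf R$ and $v\in\mathbf R^D$. The first coordinate of $v$ is called $y$, and $\mathbf e$ is the corresponding unit vector. Distances are measured in the maximum norm.

**The return map.** For $1\le b\le2M+2$ let $g_b(y)=\lambda(y+10b)$. The intervals $g_b(I)$ lie in $[0,1/3]$ and are at least $8\lambda$ apart. We use an alphabet with three kinds of letters. Each letter $a$ acts on $v$ by a map $G_a$.

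- A *writing letter* $a\in\mathcal W=\{1,\dots,M\}^D$ acts by $g_{a_1}\times\dots\times g_{a_D}$.
- An *erasing letter* $\bar b$, $1\le b\le M$, acts by $g_b^{-1}\times g_{M+b}\times\dots\times g_{M+b}$.
- The two *marks* $\#$ and $*$ act by $\mathrm{id}\times g_b\times\dots\times g_b$, with $b=2M+1$ and $b=2M+2$, respectively.

There are at most $2M^D$ letters. Number them, and put $f_a(u)=\mu(u+10i)$ if $a$ is the $i$th letter. The intervals $f_a(I)$ lie in $[0,1/3]$ and are at least $8\mu$ apart. For a word $c=c_1\cdots c_l$ put $f_c=f_{c_1}\circ\dots\circ f_{c_l}$ and $G_c=G_{c_l}\circ\dots\circ G_{c_1}$.

Let $P_a=f_a^{-1}\times G_a$. For an erasing letter $a=\bar b$ let $B_a=f_a(I)\times g_b(I)\times I^{D-1}$. For the other letters let $B_a=f_a(I)\times I^D$. The boxes $B_a$ are disjoint subsets of $I^{m-1}$, and so are their images $P_a(B_a)$. Let $B_a'$ and $B_a''$ be $B_a$ shrunk about its center by the factors $3/4$ and $9/10$.

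**The vectorfield.** Choose affine maps $P_a^x$, smooth in $x\in\mathbf R$ and with positive diagonal linear parts, such that

- $P_a^x=\mathrm{id}$ for $x\le1/3$, and $P_a^x=P_a$ for $x\ge2/3$;
- for each $x$ the boxes $P_a^x(B_a)$ are disjoint and lie in $(-2,2)^{m-1}$.

To do this, shrink the boxes, move their centers without collision, and enlarge them again.

Embed the annulus $(\mathbf R/\mathbf Z)\times[-2,2]$ smoothly in the plane, by a map which is the identity on $[-1/3,1/3]\times[-2,2]$. We use $(x,u)$ as coordinates on its image, and we leave $v$ unchanged.

The curves $x\mapsto(x\bmod1,P_a^xz)$, with $0<x<1$ and $z\in\operatorname{int}B_a$, fill an open tube in $\mathbf R^m$. Let $O$ be the union of these tubes and of the central box $(-1/3,1/3)\times(-1,1)^{m-1}$. There is a smooth vectorfield $Y$ on $\mathbf R^m$ which has these curves as trajectories and equals $\partial_x$ on the central box. The compact sets

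$$K_a=\{(x\bmod1,P_a^xz):-1/4\le x\le5/4,\ z\in B_a''\}$$

lie in $O$. Choose a smooth $\zeta:\mathbf R^m\to[0,1]$ which is positive exactly on $O$ and equals $1$ on every $K_a$.

Take $R$ with $O\subset\{|w|_2<R-2\}$. Choose a smooth $h:\mathbf R_+\to[0,1]$ which vanishes exactly on $[0,R-1]$ and equals $1$ on $[R,\infty)$. Define

$$\overline H(w)=\zeta(w)Y(w)-h(|w|_2)\,w.$$

All its derivatives of positive order are bounded, and $\infty$ is a source. By construction,

$$\Phi_1(x,z)=(x,P_az)\qquad\text{for }|x|\le1/4,\ z\in B_a''. \tag{6}$$

On each $K_a$ the first two components of $\overline H$ do not depend on $v$.

**LEMMA 4.1.** $l_{exp}(\overline H)\ge\log\lambda$.

*Proof.* By Schreiber (1997), the log-expansion rate on a compact invariant set is the infimum of the Lyapunov exponents of the ergodic measures carried by that set. Here an ergodic measure is either a point mass at a zero where $D\overline H=0$, or it gives full mass to $O$.

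In the second case $dx/dt=\zeta\in(0,1]$. So a typical trajectory crosses the section $x=0$ infinitely often, at times at least one unit apart. The exponent in the direction of the flow is zero, by recurrence. On the quotient by that direction, the derivative from one crossing to the next is the linear part of some $P_a$. Its singular values are at least $\lambda$, so the remaining exponents are at least $\log\lambda$. □

**The gain.** We group the steps into *turns* $t=0,1,\dots$. Turn $t$ consists of $\nu_t=\lceil\nu_0\lambda^{-\kappa t}\rceil$ steps with gain $1/\nu_t$. Then $\gamma_n$ is of exact order $1/n$, and

$$l_\tau(\gamma)=\kappa\log\lambda. \tag{7}$$

Suppose turn $t$ starts at $(x,z)$ with $|x|\le1/10$ and $z\in B_a'$. For one unit of time the solution of (2) stays a fixed distance inside $K_a$. So, if the integer $\nu_0$ is large, Euler's scheme stays in $K_a$ and ends within

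$$\varepsilon_t=(C/\nu_0)\lambda^{\kappa t}$$

of $(x,P_az)$. We fix $\nu_0\ge12$ so large that also

$$\sum_{t\ge0}\lambda^{-t-1}\varepsilon_t\le1/8. \tag{8}$$

**Itineraries.** Let $k_1<k_2<\cdots$ be multiples of $D$, and put $\delta_j=\lambda^{k_j}$. They are chosen successively, and each requirement on $k_j$ will hold as soon as $k_j$ is large enough. The first is

$$6\delta_j\le\mu^{j+2+k_j/D}. \tag{9}$$

It can be met because $\mu^{1/D}\ge10\lambda$.

Let $\mathbf 1=(1,\dots,1)\in\mathcal W$. Given words $c\in\mathcal W^{k_j}$ and $c'\in\mathcal W^{k_j/D}$, *stage $j$* is the word

$$\mathbf 1\quad\mathbf 1^{(s-1)k_j}\,c\quad\#*^j\#\quad c'\quad c''.$$

Here $c''$ is obtained by reading $\mathbf 1^{(s-1)k_j}c\,c'$ backward and replacing each letter $a$ by $\overline{a_1}$. Consequently, *a stage without its first letter acts on $y$ as the identity.*

An *itinerary* $a_0a_1\cdots$ is a concatenation of stages $1,2,\dots$, built from words $c_j,c_j'$. Letter $a_t$ is to be executed during turn $t$. Let $t_j^-$ be the time just after the first letter of stage $j$, and let $t_j^+$ be the time at which the stage ends. Its first mark is executed during turn $t_j=t_j^-+sk_j$. These times do not depend on the words. Put $n_j=\nu_{t_j}$. Then

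$$\delta_j^{-\kappa s}\le n_j\le C_j\,\delta_j^{-\kappa s}, \tag{10}$$

where $C_j$ does not depend on $k_j$.

The intervals $J_j=f_{\#*^j\#}(I)$ are disjoint. The noise will act only in

$$\Sigma=[1/8,1/4]\times\bigcup_jJ_j\times I^D.$$

Define the *targets*

$$z_j(c,c')=\big(f_{\#*^j\#c'c''}(0),\ G_c(0)\big).$$

Distinct targets of stage $j$ are at least $8\delta_j$ apart. Indeed, the words $c$ are separated by $v$, and by (9) the words $c'$ are separated by $u$. By (9) again, the ball of radius $3\delta_j$ about a target lies in $J_j\times I^D$.

**LEMMA 4.2.** *For every itinerary and every $x^*\in[0,1/20]$ there is a point $W\in I^m$, a Borel function of these data, with the following properties. Let $F_n:\mathbf R^m\to[-1,1]$ be any functions vanishing outside $\Sigma$, and let*

$$w_0=W,\qquad w_{n+1}-w_n=\gamma_n(\overline H(w_n)+F_n(w_n)\mathbf e).$$

*Let $\Delta_j$ be the sum of $\gamma_nF_n(w_n)$ over turn $t_j$.*

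(a) *Suppose $|\Delta_i|\le\delta_i^s/8$ for all $i<j$. Then turn $t_j$ starts at a point $(x,z)$ with*

$$|x-x^*|\le2\varepsilon_{t_j},\qquad|z-z_j(c_j,c_j')|\le\delta_j,$$

*and $x$ does not depend on the $F_n$. During this turn the sequence crosses $\Sigma$ once. Until it has done so, $x$ increases by $1/n_j$ at each step and $z$ changes only through the terms $\gamma_nF_n\mathbf e$.*

(b) *Suppose $|\Delta_j|\le\delta_j^s/8$ for all $j$, and $\limsup_j\delta_j^{-s}|\Delta_j|>0$. Then $\{w_n\}$ is not shadowed.*

*Proof.* A subscript $t$ on a coordinate refers to the start of turn $t$.

*Step 1: choice of $W$.* Inside $K_{a_t}$ the pair $(x,u)$ evolves independently of $v$. Its evolution over turn $t$ is a continuous map

$$(x,u)\mapsto(x,f_{a_t}^{-1}(u))+E_t(x,u),\qquad|E_t|\le\varepsilon_t,$$

defined for $|x|\le1/10$ and $u\in f_{a_t}([-3/4,3/4])$. Let $u_t^*=\lim_lf_{a_t\cdots a_l}(0)$. To a sequence $(e_t,e_t')_t\in\prod_t[-\varepsilon_t,\varepsilon_t]^2$ associate

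$$x_t=x^*-\sum_{l\ge t}e_l,\qquad u_t=u_t^*-\sum_{l\ge t}\mu^{l-t+1}e_l'.$$

Then $(x_{t+1},u_{t+1})=(x_t,f_{a_t}^{-1}(u_t))+(e_t,e_t')$, and

$$|x_t-x^*|\le2\varepsilon_t,\qquad|u_t-u_t^*|\le2\mu\varepsilon_t. \tag{11}$$

In particular $(x_t,u_t)$ lies in the domain of $E_t$. The map $(e_t,e_t')_t\mapsto(E_t(x_t,u_t))_t$ is a continuous self-map of a compact convex set. By the Schauder–Tychonoff theorem it has a fixed point, which gives a planar orbit satisfying (11).

The initial points of such orbits form a nonempty compact set, with closed graph as a function of the data. Its lexicographic minimum $(x_0,u_0)$ is therefore Borel. Put $W=(x_0,u_0,0)$.

*Step 2: $u_t\in J_j$ only if $t=t_j$.* If $a_t\ne\#$, then $u_t^*$ is at least $8\mu$ away from $J_j$, and (11) applies.

Suppose instead that $a_t=\#$ belongs to stage $i$ and that $t\ne t_j$. The word $a_ta_{t+1}\cdots$ differs from $\#*^j\#$ within its first $i+2$ letters. So $u_t^*$ is at least $8\mu^{i+2}$ away from $J_j$. Since $t\ge k_i$, (8) and (9) give $\varepsilon_t\le\delta_i\le\mu^{i+2}$, and (11) applies again.

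*Step 3: the itinerary is followed.* We show by induction that $z_t\in B_{a_t}'$, for as long as the bounds on the $\Delta_i$ hold.

A turn which starts in this way passes through $[1/8,1/4]\times I^{m-1}$ once, with $u=u_t$, in a region where $\overline H=\partial_x$. By Step 2 it feels no noise unless $t$ is some $t_j$. In that case $y_t$ is within $\varepsilon_0$ of $[0,1/3]$, because the previous letter is a writing letter. The noise moves $y$ by at most $1/4$, so $z$ stays in $B_\#'$ during the crossing. The rest of the turn coincides with Euler's scheme started at $(x_t,z_t+\Delta_j\mathbf e)$. Since $\#$ acts on $y$ as the identity, we have in all cases

$$v_{t+1}=G_{a_t}(v_t)+\rho_t+\sum_j1_{\{t=t_j\}}\Delta_j\mathbf e,\qquad|\rho_t|\le\varepsilon_t. \tag{12}$$

The coordinate $u$ is controlled by (11). The coordinates of $v$ other than $y$ stay within $\varepsilon_0$ of $[0,1/3]$. It remains to control $y$.

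The first letter of stage $j$ gives $|y_{t_j^-}|\le1/2$. For $t_j^-\le t\le t_j^+$, let $y_t^*$ be the evolution of $y_{t_j^-}$ under the letters alone. Let $d_t\in[0,t]$ be the number of writing letters minus the number of erasing letters executed since time $t_j^-$. If $\rho_l^1$ is the first coordinate of $\rho_l$, then (12) gives

$$y_t-y_t^*=\lambda^{d_t}\Big(\sum_{l=t_j^-}^{t-1}\lambda^{-d_{l+1}}\rho_l^1+1_{\{t>t_j\}}\delta_j^{-s}\Delta_j\Big). \tag{13}$$

By (8), $|y_t-y_t^*|\le\lambda^{d_t}/4$. Since $|y_t^*|\le1/2$, we get $|y_t|\le3/4$. If $a_t=\bar b$, then $d_t\ge1$ and $y_t^*\in g_b([-1/2,1/2])$, so $y_t\in g_b([-3/4,3/4])$. This completes the induction.

*Step 4: conclusion.* The $k_j$ letters before time $t_j$ form the word $c_j$. By (12) and (8),

$$|v_{t_j}-G_{c_j}(0)|\le\tfrac34\delta_j+\tfrac18\lambda^{t_j}\le\delta_j.$$

At least $k_j$ letters of the stage remain at time $t_j$. So $u_{t_j}$ is within $\mu^{k_j}+2\mu\varepsilon_{t_j}\le\delta_j$ of the first coordinate of the target. This proves (a).

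Under the assumptions of (b), formula (13) at $t=t_j^+$ gives

$$y_{t_j^+}-y_{t_j^-}=\delta_j^{-s}\Delta_j+o(1),$$

which does not tend to zero. Suppose a solution of (2) shadows $\{w_n\}$. For large $t$ it lies in $[-1/4,1/4]\times B_{a_t}''$ at the start of turn $t$. By (6) it then executes the itinerary exactly. So, for large $j$, its coordinate $y$ takes the same value at times $t_j^-$ and $t_j^+$. This is a contradiction. □

## 5. Proof of Theorem 1.2.

We use the vectorfield and the gains of §4. By Lemma 4.1 and (7), condition (3) holds for every factor in $(1,\kappa)$. This suffices, because the ranges of $\kappa$ in the theorem are open.

In both examples the noise will be bounded. Apart from two initial steps in (a), it will act only in $\Sigma$, and the gains will be less than $1$. Since $\overline H(w)=-w$ for $|w|_2\ge R$, the process stays in a fixed compact set.

**Mixing inputs.** Assume $\kappa<m/(2\beta s)$, and choose $M$ so that $M^m>(100M)^{2\beta s\kappa}$. Put

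$$L_j=M^{k_j},\qquad q_1=40,\qquad q_{j+1}=16L_jq_j,\qquad p_j=\frac1{j^2n_j}.$$

The set of *cells* of level $j$ is

$$\mathcal C_j=(\mathbf Z/L_j\mathbf Z)\times\mathcal W^{k_j}\times\mathcal W^{k_j/D}.$$

It has $N_j=M^{mk_j}$ elements. By (10) we can take $k_j$ so large that

$$q_jL_j\delta_j\le1,\qquad N_j^{-1/2}\le p_j^\beta. \tag{14}$$

*The hidden states.* For each $j$, independently, consider a stationary Markov chain

$$(\vartheta_j,c_j,c_j',\sigma_j)(n),\quad n\in\mathbf Z,\qquad\text{on }(\mathbf R/\mathbf Z)\times\mathcal W^{k_j}\times\mathcal W^{k_j/D}\times\{-1,1\}.$$

At each step, with probability $p_j$, it is *refreshed*, that is, drawn anew from the uniform law. Otherwise $\vartheta_j$ increases by $q_j/n_j$ and the other components do not change. The uniform law is stationary.

Call $(\lfloor L_j\vartheta_j\rfloor,c_j,c_j')$ the *marked cell*. Let $Z_j(n)\in\{-1,1\}^{\mathcal C_j}$ equal $\sigma_j(n)$ at the marked cell, and consist of new independent fair signs at all other cells. Each $Z_j(n)$ is uniformly distributed.

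*The starting point.* We place two steps, with gains $\gamma_0=2$ and $\gamma_1=1$, before turn $0$. Let $i_j$ be the index at which turn $t_j$ then begins. We have $i_j+n_j\le3n_j$.

The hidden states at a given time determine an itinerary, through the words $c_j,c_j'$. They also determine a number $x^*\in[0,1/20]$ such that

$$\operatorname{dist}\big(q_jx^*-\vartheta_j-(i_j-1)q_j/n_j,\ \mathbf Z\big)\le\frac1{8L_j}\qquad\text{for all }j. \tag{15}$$

To see this, take $x^*=\sum_lb_l/q_l$. Choose $b_j\in[0,1)$ successively so that the distance in (15) is zero for the $j$th partial sum. The remaining terms contribute at most $2q_j/q_{j+1}=1/(8L_j)$.

Let $W_n$ be the point that Lemma 4.2 associates in this way with the hidden states at time $n$.

*The input.* Let $U_n$ be independent uniform variables on $[-2,2)^m$, independent of everything above. Let $V_n\in[-2,2)^m$ be equal to $W_n-U_{n-1}$ modulo $4$. Put

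$$\xi_n=(U_n,V_n,Z_1(n),Z_2(n),\dots).$$

This process is a shift-equivariant function of an independent identically distributed sequence, so it is stationary and ergodic. Its state space is standard Borel and uncountable, and we identify it with $\mathbf R$.

**LEMMA 5.1.** $\alpha_k=O(k^{-\beta})$.

*Proof.* Let $\mathcal A_j$ be generated by all the variables of level $j$ up to time $n$. For $k\ge2$, the pair $(U_{n+k},V_{n+k})$ is independent of the $\sigma$ field generated by all the levels and by the $U_i$, $i\le n$. The coefficient $\alpha$ is subadditive over independent pairs of $\sigma$ fields (Bradley (2005, Thm. 5.1)). Hence

$$\alpha(\mathcal F_0^n,\sigma(\xi_{n+k}))\le\sum_j\alpha(\mathcal A_j,\sigma(Z_j(n+k))).$$

Write $Z=Z_j(n+k)$. Let $g$ be an indicator function on $\{-1,1\}^{\mathcal C_j}$, and for a cell $\iota$ put $\hat g(\iota)=E(g(Z)Z(\iota))$. Given that the marked cell is $\iota$ and that its sign is $\sigma$, the mean of $g(Z)$ is $Eg(Z)+\sigma\hat g(\iota)$.

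If a refresh occurs in $(n,n+k]$, the second term averages to zero. Otherwise $(\iota,\sigma)$ is determined by $\mathcal A_j$, and it is uniformly distributed. By the inequalities of Cauchy–Schwarz and Bessel,

$$E\big|E(g(Z)\mid\mathcal A_j)-Eg(Z)\big|=\frac{(1-p_j)^k}{N_j}\sum_\iota|\hat g(\iota)|\le e^{-kp_j}N_j^{-1/2}.$$

By (14), $\alpha_k\le\sum_je^{-kp_j}p_j^\beta$. This is $O(k^{-\beta})$ because $p_{j+1}\le p_j/2$. □

*The algorithm.* Let $\psi:\mathbf R\to[0,1]$ be smooth, $1$-periodic, not identically zero, and zero within distance $1/4$ of $\mathbf Z$. Let $\chi:\mathbf R^{m-1}\to[0,1]$ be smooth, equal to $1$ on $[-2,2]^{m-1}$, and zero outside $[-3,3]^{m-1}$. For $1/8\le x\le1/4$ put

$$F(w,\xi)=\frac12\sum_j\delta_j^s\,\psi(q_jL_jx)\sum_{c,c'}\chi\Big(\frac{z-z_j(c,c')}{\delta_j}\Big)Z_j(\lfloor q_jL_jx\rfloor,c,c'),$$

and put $F=0$ elsewhere. Here $Z_j(\cdot)$ is the sign that $\xi$ assigns to the indicated cell.

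Each term is smooth on $\mathbf R^m$, since $8$ divides $q_j$. The terms have disjoint supports in $\Sigma$. By (14), their derivatives of order $l\le s$ are $O(\delta_j^{s-l})$. Thus $F$ satisfies A2 with a constant $\Gamma$.

Choose $w_0$ far from the origin. Choose smooth functions $\chi_0,\chi_1$ with disjoint compact supports, far outside the ball of radius $R$, such that $\chi_0(w_0)=1$ and $\chi_1=1$ on $-w_0+[-2,2]^m$. Let $\Psi$ act on each coordinate by a smooth odd $4$-periodic function which is the identity on $I$. Define

$$H(w,\xi)=\overline H(w)+F(w,\xi)\mathbf e+\tfrac12\chi_0(w)U+\chi_1(w)\Psi(w+w_0+V).$$

The three added terms have mean zero, so A1–A3 hold with $r=\infty$. The first two steps give

$$w_1=-w_0+U_0,\qquad w_2=\Psi(U_0+V_1)=W_1.$$

So two consecutive inputs tell the algorithm where to start, although neither does so alone.

From then on Lemma 4.2 applies. Whatever the signs are, part (a) gives inductively

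$$|\Delta_j|\le\tfrac12\delta_j^s(1/8+1/n_j)\le\delta_j^s/8.$$

The same bound holds for the partial sums. Throughout the crossing of turn $t_j$, the point $z$ therefore stays within $2\delta_j$ of the target $z_j(c_j(1),c_j'(1))$, where the corresponding factor $\chi$ equals $1$.

The probability that level $j$ is refreshed during the first $3n_j$ steps is at most $3/j^2$. Almost surely this happens for only finitely many $j$. Consider any other $j$.

During the crossing, $q_jx$ and $\vartheta_j$ both increase by $q_j/n_j$ at each step. By (15), Lemma 4.2(a), (8), and (14), their distance modulo $1$ is at most

$$\frac1{8L_j}+2q_j\varepsilon_{t_j}\le\frac1{4L_j}.$$

So, whenever $\psi(q_jL_jx)\ne0$, the algorithm is in the marked cell and receives the sign $\sigma_j(1)$. Thus $\Delta_j$ is a Riemann sum, and

$$\delta_j^{-s}|\Delta_j|=\frac1{16}\int_0^1\psi+O(q_jL_j/n_j).$$

By (10) and (14) the error is $O(\delta_j^{\kappa s-1})$, which tends to zero. By Lemma 4.2(b), the process is almost surely not shadowed. This proves Theorem 1.2(a). □

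**Independent inputs.** Assume $\kappa<2$. Take $M=2$, $x^*=0$, and the itinerary in which all the words $c_j,c_j'$ consist of the letter $\mathbf 1$. Start turn $0$ at $w_0=W$, and let the $\xi_n$ be independent fair signs.

Choose smooth functions $\psi$ and $\chi$ with values in $[0,1]$ as follows. The function $\psi$ is nonzero and supported in $(1/8,1/4)$. The function $\chi$ is supported in $(-1,1)^{m-1}$ and equals $1$ on $[-3/4,3/4]^{m-1}$. Put

$$A_j=\frac{\delta_j^s\sqrt{n_j}}{32\sqrt{\log(j+1)}},\qquad H(w,\xi)=\overline H(w)+\xi\sum_jA_j\,\psi(x)\,\chi\big(f_{\#*^j\#}^{-1}(u),v\big)\,\mathbf e.$$

Since $\kappa<2$, (10) allows us to take $k_j$ so large that $A_j\le\mu^{j^2}$. The noise is then bounded by $1$, supported in $\Sigma$, and $C^\infty$ with bounded derivatives.

By Lemma 4.2(a), as long as the earlier bounds $|\Delta_i|\le\delta_i^s/8$ hold,

$$\Delta_j=\frac{\delta_j^s\,S_j}{32\sqrt{\log(j+1)}},\qquad S_j=\frac1{\sqrt{n_j}}\sum_{i=0}^{n_j-1}\psi(x_{t_j}+i/n_j)\,\xi_{i_j+i}.$$

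Here $i_j$ is the first index of turn $t_j$, and $x_{t_j}$ is the deterministic number from Step 1 of Lemma 4.2. The $S_j$ are independent. Their variances are at most $1$ and tend to $\int\psi^2>0$.

By Hoeffding's inequality, the event that $|S_j|\le4\sqrt{\log(j+1)}$ for all $j$ has probability at least $1-2\sum_{j\ge1}(j+1)^{-8}>0$. On this event all the bounds $|\Delta_j|\le\delta_j^s/8$ hold.

Let $b=(\int\psi^2)^{1/2}$. The Berry–Esseen theorem, whose errors $O(n_j^{-1/2})$ are summable, gives

$$\sum_jP\big(|S_j|\ge b\sqrt{\log(j+1)}\big)=\infty.$$

Almost surely infinitely many of these independent events occur. Lemma 4.2(b) now proves Theorem 1.2(b). □

## 6. Appendix.

We prove Proposition 3.2. For a random vector in $\mathbf R^N$ write $\|X\|_{q,p}=\||X|_p\|_q$. The first lemma follows the dyadic scheme of Peligrad, Utev, and Wu (2007).

**LEMMA 6.1.** *Let $2\le p<\infty$. Let $X_1,\dots,X_{2^J}$ be centered and adapted to a filtration $\mathcal G_i$ with $\mathcal G_0$ trivial, and suppose $\|X_i\|_{2,p}\le1$. Let $S_k$ be their partial sums, and let*

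$$c_h=\max_t\|E(S_{t+2^{h+1}}-S_{t+2^h}\mid\mathcal G_t)\|_{2,p}.$$

*Then*

$$\big\|\max_k|S_k|_p\big\|_2\le20\sqrt p\,2^{J/2}\Big(1+\sum_{h<J}2^{-h/2}c_h\Big).$$

*Proof.* Martingale differences in $\ell^p$ satisfy $E|\sum d_i|_p^2\le(p-1)\sum E|d_i|_p^2$ (Pinelis (1994)). By Doob's inequality, the maximum of their partial sums has $L^2$ norm at most $2\sqrt p\,(\sum\|d_i\|_{2,p}^2)^{1/2}$. Put

$$Y_{l,j}=E(S_{j2^l}-S_{(j-1)2^l}\mid\mathcal G_{(j-1)2^l}),\qquad b_l=\max_j\|Y_{l,j}\|_{2,p},\qquad M_l=\Big\|\max_k\Big|\sum_{j\le k}Y_{l,j}\Big|_p\Big\|_2.$$

The $X_i-Y_{0,i}$ are martingale differences. So the quantity to be estimated is at most $M_0+4\sqrt p\,2^{J/2}$.

The variables

$$Y_{l,2j-1}+Y_{l,2j}-Y_{l+1,j}=Y_{l,2j}-E(Y_{l,2j}\mid\mathcal G_{(j-1)2^{l+1}})$$

are also martingale differences, of norm at most $2b_l$. A last unpaired term contributes at most $\|\max_j|Y_{l,j}|_p\|_2\le2^{(J-l)/2}b_l$. Hence

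$$M_l\le M_{l+1}+4\sqrt p\,2^{(J-l)/2}b_l.$$

Finally $M_J=0$ and $b_l\le1+\sum_{h<l}c_h$. Summing over $l$ gives the result. □

The next lemma rests on Grothendieck's theorem, which Dehling and Philipp (1982) applied to mixing in Hilbert spaces. The loss $\sqrt N$ in (a) goes back to Bradley (1983). In (b) we discard small sets by factorization, as Le, Levina, and Vershynin (2017) do for random graphs, and we interpolate as in Pisier (2010).

**LEMMA 6.2.** *Let $\alpha=\alpha(\mathcal A,\mathcal B)$, $r>2$, and $\varrho=1/2-1/r$. Let $X\in\mathbf R^N$ be centered and $\mathcal B$ measurable. Then*

(a) $\|E(X\mid\mathcal A)\|_{2,\infty}\le6(\alpha\sqrt N)^\varrho\|X\|_{r,\infty}$;

(b) *for $2\le p<\infty$ and $0<\eta\le1$,*

$$\|E(X\mid\mathcal A)\|_{2,p}\le2\eta^{2/p}\|X\|_{2,p}+12(\alpha/\eta)^\varrho\|X\|_{r,p}.$$

*Proof.* We may assume $\alpha>0$ and, by approximation, that both $\sigma$ fields are finite. For $\mathcal B$ measurable $g$ put $Tg=E(g\mid\mathcal A)-Eg$. This operator has norm at most $2$ for each of the norms $\|\cdot\|_{q,p}$.

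For $\mathcal A$ measurable $f$ we have $|E(fTg)|\le4\alpha\|f\|_\infty\|g\|_\infty$. Grothendieck's factorization theorem, whose real constant is less than $2$ (see Pisier (2012)), gives probabilities $P_1$ on $\mathcal A$ and $P_2$ on $\mathcal B$ such that

$$|E(fTg)|\le8\alpha\,\|f\|_{L^2(P_1)}\|g\|_{L^2(P_2)}. \tag{16}$$

(a) Summing (16) over coordinates and using duality gives $\|TX'\|_{1,2}\le8\alpha\|X'\|_{\infty,2}$ for every $\mathcal B$ measurable vector $X'$. Normalize $\|X\|_{r,\infty}=1$, and take $X'=X1_{\{|X|_\infty\le b\}}$. Then

$$E|TX'|_\infty^2\le2b\,E|TX'|_2\le16\alpha b^2\sqrt N,\qquad\|T(X-X')\|_{2,\infty}\le2b^{1-r/2}.$$

Choose $b=(\alpha\sqrt N)^{-1/r}$. When $r=\infty$, take $b=1$, so that $X'=X$.

(b) Let $A$ be the union of the atoms of $\mathcal A$ on which $P_1\le\eta P/(8\alpha)$. Define $B$ likewise from $P_2$. The complements of $A$ and $B$ have probability at most $8\alpha/\eta$.

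By (16) the operator $1_AT1_B$ has norm at most $\eta$ on $L^2$, and hence on $L^2(\ell^2)$. It has norm at most $2$ on $L^2(\ell^\infty)$. By the Riesz–Thorin theorem for mixed norms (Benedek and Panzone (1961)), it has norm at most $2\eta^{2/p}$ on $L^2(\ell^p)$. Now write

$$TX=1_AT(1_BX)+1_AT(1_{B^c}X)+1_{A^c}TX.$$

By Hölder's inequality, each of the last two terms has norm at most $2(8\alpha/\eta)^\varrho\|X\|_{r,p}$. □

*Proof of Proposition* 3.2. Fix $p\ge2$ and divide the $X_i$ by $N^{1/p}$, so that $\|X_i\|_{r,p}\le1$. Put

$$a_J=2^{-J/2}\sup_t\Big\|\max_{k\le2^J}\Big|\sum_{i=t}^{t+k-1}X_i\Big|_p\Big\|_2.$$

Since $p$ is arbitrary, it is enough to prove $a_J\le C$ in cases ($\phi$) and ($\bar\alpha$), and $a_J\le CN^{1/(4\beta)}$ in case ($\alpha$). The constants may depend on $p$, but not on $N$ or $J$. We apply Lemma 6.1 to each block, with the filtration generated by the inputs of that block.

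*Case* ($\phi$). We use the argument of Serfling (1968). Let $\pi$ be the law of $\xi_i$, and let $\pi'$ be its conditional law given $\mathcal F_0^{i-k}$. The measure $|\pi'-\pi|$ has mass at most $2\phi_k$ and is dominated by $\pi'+\pi$. Hölder's inequality gives

$$\|E(X_i\mid\mathcal F_0^{i-k})\|_{r,p}\le2\phi_k^{1-1/r}.$$

So $2^{-h/2}c_h\le C2^{h(1/2-\beta(1-1/r))}$, which is summable by A4.

*Case* ($\alpha$). Assumption A4 says that $\beta\varrho>1/2$. By Lemma 6.2(a),

$$\sum_h2^{-h/2}c_h\le C\sum_h2^{h/2}\min\big(1,2^{-h\beta}\sqrt N\big)^\varrho\le CN^{1/(4\beta)}.$$

*Case* ($\bar\alpha$). Here Lemma 6.2(b) can be applied to a whole sum of $2^h$ consecutive terms. Take $\eta=2^{-\epsilon h}$, where $\epsilon>0$ satisfies $(\beta-\epsilon)\varrho>1/2$. We obtain

$$2^{-h/2}c_h\le2^{1-2\epsilon h/p}a_h+C2^{h(1/2-(\beta-\epsilon)\varrho)}.$$

Lemma 6.1 then gives

$$a_J\le C+C\sum_{h<J}2^{-2\epsilon h/p}a_h.$$

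The weights are summable, so the discrete Gronwall inequality bounds $a_J$. □
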